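# The price of H¹-regularization under control complementarity constraints

Claude

*Autonomous unpublished manuscript*

### hardness of global optimization, semidefinite formulations, and a dichotomy

**Abstract.** The tracking problem for the Neumann equation $-\Delta y+y=bu+cv$ on the unit cube of $\mathbb R^d$ is studied for complementary controls $0\le u\perp v\ge0$ from $H^1$. The constants $b,c$ and the regularization parameters are fixed, so that only the desired state varies. It is shown that if $d\ge2$, $bc<0$, and $b+c\ne0$, then binary quadratic programs can be encoded in smooth desired states. In this case, approximating the optimal value within $\delta$ is NP-hard even if $1/\delta$ is given in unary. The same holds for the Fischer–Burmeister penalty problem with a penalty parameter polynomial in $1/\delta$. Moreover, every semidefinite formulation of accuracy $\delta$ whose constraints are independent of the desired state has size at least $2^{\delta^{-\gamma}}$, for some $\gamma>0$ and all small $\delta$. If both controls carry the same $L^2$-weight, all other choices of $d,b,c$ admit polynomial algorithms and formulations.

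## 1 Introduction

Complementarity constraints on controls model pairs of actuators, such as a heater and a cooler, which must not operate at the same place. Clason, Deng, Mehlitz, and Prüfert [4] showed that such problems are solvable if the controls are regularized in $H^1(\Omega)$. They derived conditions of strong stationarity-type and proved that global minimizers of Fischer–Burmeister penalty problems accumulate at global minimizers of the original problem. Further penalty schemes are analyzed in [5].

The algorithm in [4] computes only critical points of the penalized problems. Its output was found to depend on the mesh and the initial guess, and the presence of several local minimizers was suggested as the cause. Related observations for switching constraints are reported in [9]. This raises the question of whether the convergence result of [4] can be improved to an efficient method with a global guarantee. Such a method might rely on a better penalty scheme or on convex relaxations, which are being developed for other nonconvex control problems, see [12].

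The closest hardness results do not answer this question. Linear complementarity problems are NP-complete [3], but there the matrix is part of the input. Buchheim [2] excluded, unless P = NP, small compatible extended formulations for binary controls with general linear constraints on the switching points. There, the instance is encoded in the constraints. In the problem considered here, the operator and the feasible set are fixed, and only a smooth tracking target is available to carry an instance.

In this paper, the elliptic model of [4, Section 5] is considered on the unit cube, with the operator $1-\Delta$ and constant control coefficients $b,c$. Suppose that
$$d\ge2,\qquad bc<0,\qquad b+c\neq0, \tag{H}$$
i.e., the actuators have opposite effects and different strengths. An example is $-\Delta y+y=2u-v$ on the unit square. For all fixed regularization parameters with positive $H^1$-weight, the following will be shown for some $\gamma>0$ and small accuracies $\delta$.

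* There can be $2^{\delta^{-\gamma}}$ local minimizers, all strongly stationary, whose values exceed the optimum by more than $\delta$.
* Approximating the optimal value is NP-hard, and so is approximating that of the penalized problem for a polynomially large penalty parameter.
* Semidefinite formulations with target-independent constraints need size $2^{\delta^{-\gamma}}$. This requires no complexity assumption.

For equal $L^2$-weights, (H) is exactly the condition under which polynomial-size formulations fail to exist. The difficulty is caused by the $H^1$-term which secures existence in the general theory: without it, the problems satisfying (H) are convex after a substitution.

The proof stacks many thin layers, each of which has two states of equal energy. Steep ramps pin the control between the layers and make them independent. Since the stack is thin, the state equation essentially sees only the sum of the layers, and each horizontal Fourier mode of this sum tests one linear equation between binary variables. The semidefinite bound combines this construction with a theorem of Lee, Raghavendra, and Steurer [11].

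Section 2 states the problem and treats the tractable cases. The layers are constructed in Section 3 and used in Section 4 to embed binary quadratic programs. The lower bounds follow in Section 5, and Section 6 discusses their scope.

**Basic notation.** Throughout, $\Omega:=(0,1)^d$ and $t^\pm:=\max\{\pm t,0\}$. The norms of $L^2(\Omega)$ and $H^1(\Omega)^\star$ are denoted by $\|\cdot\|$ and $\|\cdot\|_\star$. A *cosine polynomial* of degree at most $K$ is a linear combination of the functions $\prod_i\cos(\nu_i\pi x_i)$ with $\nu\in\{0,\dots,K\}^d$. The truncation of the cosine series to these indices is denoted by $\Pi_K$. It satisfies
$$\|\nabla\Pi_Kw\|\le\|\nabla w\|,\qquad \|w-\Pi_Kw\|\le K^{-1}\|\nabla w\|. \tag{1.1}$$
The Neumann solution operator $G:=(1-\Delta)^{-1}$ multiplies the coefficient of index $\nu$ by $(1+\pi^2|\nu|^2)^{-1}$. In particular, $\|Gz\|\le\|z\|_\star\le\|z\|$.

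## 2 Problem setting and tractable cases

The problem under consideration is
$$\left\{\begin{aligned}
&\tfrac12\|y-y_{\rm d}\|^2+\tfrac{\alpha_1}2\|u\|^2+\tfrac{\alpha_2}2\|v\|^2+\tfrac\varepsilon2\big(\|u\|_{H^1}^2+\|v\|_{H^1}^2\big)\to\min,\\
&y=G(bu+cv),\qquad 0\le u\perp v\ge0\ \text{ a.e. on }\Omega.
\end{aligned}\right. \tag{OC}$$
Its optimal value is denoted by $V(y_{\rm d})$. The penalized problem of [4] drops the complementarity constraint and adds $\frac\sigma2\|\phi(u,v)\|^2$ to the objective, where $\phi(u,v):=\sqrt{u^2+v^2}-u-v$. Its optimal value is denoted by $V_\sigma(y_{\rm d})$. Both values are attained, see [4, Sections 2.1 and 4.2].

**Assumption 2.1.** The integers $d\ge1$ and $r\ge0$ and the rational numbers $b$, $c$, $\alpha_1\ge0$, $\alpha_2\ge0$, and $\varepsilon>0$ are fixed. A desired state is called *admissible* if it is a cosine polynomial with $\|y_{\rm d}\|_{C^r(\overline\Omega)}\le1$.

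The letter $C$ denotes positive constants which depend only on these fixed data and may change from line to line.

### 2.1 Reduction to a single control

It is well known that $w\mapsto(w^+,w^-)$ maps $H^1(\Omega)$ bijectively onto the complementary pairs, with inverse $(u,v)\mapsto u-v$. Hence (OC) amounts to minimizing
$$j(w;y_{\rm d}):=\tfrac12\|y_w-y_{\rm d}\|^2+\varepsilon R(w),\qquad y_w:=G(bw^++cw^-),$$
where
$$R(w):=\int_\Omega\tfrac12|\nabla w|^2+g(w)\,dx,\qquad g(t):=\tfrac12t^2+\tfrac{\alpha_1}{2\varepsilon}(t^+)^2+\tfrac{\alpha_2}{2\varepsilon}(t^-)^2 .$$
Since the inverse map is continuous, local minimizers of $j$ yield local minimizers of (OC).

The functional $j$ is coercive and weakly sequentially lower semicontinuous, and $j(tw;ty_{\rm d})=t^2j(w;y_{\rm d})$ for $t>0$. If $\|y_{\rm d}\|\le1$, comparison with $w=0$ shows that its global minimizers lie in
$$\mathcal B:=\{w\in H^1(\Omega)\mid\|w\|_{H^1}\le\varepsilon^{-1/2}\}.$$
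Apart from the gradient terms, the objective is Lipschitz continuous in the controls on bounded subsets of $L^2$, uniformly for such targets. Finally, $\sqrt{2V}$ is 1-Lipschitz and at most 1 on the unit ball of $L^2(\Omega)$, so $V$ is 1-Lipschitz there.

**Remark 2.2.** Let $b>0>c$, and consider (OC) with $\varepsilon=0$ and controls from $L^2(\Omega)$. The substitution $z=bu+cv$ gives the unconstrained convex problem
$$\tfrac12\|Gz-y_{\rm d}\|^2+\tfrac{\alpha_1}{2b^2}\|z^+\|^2+\tfrac{\alpha_2}{2c^2}\|z^-\|^2\to\min_{z\in L^2(\Omega)}.$$
A surrogate problem of this kind is used in [4, Section 2.2].

### 2.2 Two notions of tractability

The first notion concerns the following task in the Turing model.

> **(VAL)** Given $L\in\mathbb N$ in unary and an admissible $y_{\rm d}$ of degree at most $L$ with rational coefficients, compute $V(y_{\rm d})$ within $\delta=1/L$.

The second is modeled on the approximate extended formulations of [1].

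**Definition 2.3.** A *semidefinite formulation* of size $N$ and accuracy $\delta$ consists of an affine section $\mathcal S$ of the cone of positive semidefinite $N\times N$ matrices and affine maps $A\colon\mathcal S\to\mathbb R$ and $Y\colon\mathcal S\to L^2(\Omega)$ with the following properties.

* **(F1)** For each $w\in\mathcal B$, some $X\in\mathcal S$ satisfies $A(X)\le j(w;0)+\delta$ and $\|Y(X)-y_w\|\le\delta$.
* **(F2)** For all $X\in\mathcal S$ and all admissible $y_{\rm d}$,
$$J(X;y_{\rm d}):=A(X)-\langle y_{\rm d},Y(X)\rangle+\tfrac12\|y_{\rm d}\|^2\ge V(y_{\rm d})-\delta.$$

Condition (F1) says that $\mathcal S$ relaxes (OC) up to a discretization error, and (F2) says that the relaxation gap is small. Together, they imply that $\inf_{\mathcal S}J(\cdot\,;y_{\rm d})$ is within $2\delta$ of $V(y_{\rm d})$. No particular discretization is prescribed, and linear, convex quadratic, and second-order cone programs are covered.

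**Proposition 2.4.** *Let $\alpha_1=\alpha_2$, and let $d=1$, $bc\ge0$, or $b+c=0$. Then (VAL) is solvable in polynomial time, and there are semidefinite formulations of accuracy $\delta$ and size polynomial in $1/\delta$.*

*Proof.* If $b+c=0$, set $\mathcal K:=H^1(\Omega)$. If $bc\ge0$, assume by symmetry that $c=\vartheta b$ with $\vartheta\in[0,1]$, and let $\mathcal K$ be the cone of nonnegative functions in $H^1(\Omega)$. In this case, replacing $w$ by $w^++\vartheta w^-\in\mathcal K$ preserves the state and increases neither $R$ nor the $H^1$-norm. In both cases, it therefore suffices to consider $w\in\mathcal K$, where $y_w=bGw$ and $j$ is a convex quadratic.

Let $\mathcal K_h$ consist of the continuous, piecewise multilinear functions in $\mathcal K$ on a uniform grid of width $h$. Extend $w\in\mathcal K$ evenly and periodically, and define $w_h\in\mathcal K_h$ by taking as nodal values the means of $w$ over cubes of side $h$ centered at the nodes. Then $\|w_h-w\|\le Ch\|\nabla w\|$. Moreover, $\partial_iw_h$ arises from $\partial_iw$ by a doubly stochastic integral kernel, so $\|\nabla w_h\|\le\|\nabla w\|$ by Jensen's inequality. Hence the set
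$$\{(w_h,t)\in\mathcal K_h\times\mathbb R\mid j(w_h;0)\le t\},\qquad A:=t,\quad Y:=bGw_h,$$
satisfies (F1) and (F2) with $\delta=Ch$. A Schur complement represents it by a semidefinite constraint of size $O(h^{-d})$. The associated quadratic program has a Hessian bounded below by $h^d/C$, and its data can be computed to inverse polynomial accuracy from cosine series. It can thus be solved in polynomial time, see [10].

Now let $d=1$. Choose $C_1$ larger than $1$ plus the suprema of $|w|$, $|y_w|$, and $|y_w'|$ over $w\in\mathcal B$. Consider pairs $(w,y)$ where $w$ is continuous and piecewise affine, $y$ is a $C^1$ cubic spline with $y'(0)=y'(1)=0$, and the nodal values of $w,y,y'$ lie in $h^3\mathbb Z\cap[-C_1,C_1]$. Set $Y:=y$ and
$$A:=\varepsilon R(w)+\tfrac12\|y\|^2+C_2\|-y''+y-bw^+-cw^-\|_{L^1}.$$
These pairs are uniformly bounded, and $G\colon L^1\to L^2$ is continuous. For a large constant $C_2$, it follows that $A-\langle y_{\rm d},y\rangle+\frac12\|y_{\rm d}\|^2\ge j(w;y_{\rm d})$, which gives (F2).

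For $w\in\mathcal B$, the state $y_w$ is bounded in $H^3(0,1)$. Nodal interpolation of $w$ does not increase $\|w'\|$ and has $L^2$-error $O(h)$, while Hermite interpolation of $y_w$ has $H^2$-error $O(h)$. Rounding the nodal values changes the pair by $O(h)$ in $H^1\times H^2$. This gives (F1) with $\delta=Ch$.

The pairs are the paths in a layered graph of polynomial size, and $A$ and $Y$ are sums of contributions of the edges. The unit flow polytope, which is the convex hull of these paths, is the required formulation. A shortest path computation solves (VAL). ∎

## 3 Bistable layers

In Sections 3 and 4, condition (H) is assumed. After exchanging the controls and changing the signs of $y$ and $y_{\rm d}$ if necessary, $b>-c>0$ holds. Set
$$\lambda:=-c/b\in(0,1),\qquad\mu:=1-\lambda,\qquad\beta(t):=\max\{t,\lambda t\}=t+\mu t^-,$$
so that $y_w=bG\beta(w)$. The aim is to find $p\in H^1(\Omega)^\star$ for which $R(w)-\langle p,\beta(w)\rangle$ has $2^n$ wells of almost equal depth.

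### 3.1 One-dimensional building blocks

Let $W_0,W_1\colon[0,3]\to\mathbb R$ be the piecewise affine functions whose values at $0,1,2,3$ are
$$W_0:\ (0,\,-2-\lambda,\,-\mu,\,0),\qquad W_1:\ (0,\,-1-2\lambda,\,\mu,\,0).$$
Their slopes are $(-2-\lambda,\,1+2\lambda,\,\mu)$ and $(-1-2\lambda,\,2+\lambda,\,-\mu)$. Hence $e_0:=\frac12\int_0^3|W_s'|^2$ does not depend on $s\in\{0,1\}$. Since $W_1\ge W_0$, the function $\zeta:=\beta(W_1)-\beta(W_0)$ is nonnegative, and $Z:=\int_0^3\zeta>0$. Writing $|\cdot|_2$ for the norm of $L^2(0,3)$, define
$$F(z):=-4z(0)-\tfrac{3(1+\lambda)}{\lambda}z(1)+3z(2)-4z(3),\qquad e(\omega):=\tfrac12|\omega'|_2^2-F(\beta(\omega)).$$

**Lemma 3.1.** *One has $e(W_0)=e(W_1)=-e_0$. For each $\omega\in H^1(0,3)$, there is $s\in\{0,1\}$ with*
$$e(\omega)+e_0\ge\tfrac12|\omega'-W_s'|_2^2+\sum_{\tau\in\{0,3\}}\big(|\omega(\tau)|-8\,\omega(\tau)^-\big).$$

*Proof.* Set $\lambda_0:=\lambda$ and $\lambda_1:=1$. The slope of $W_s$ jumps by $3(1+\lambda)$ at $1$ and by $-3\lambda_s$ at $2$. Integration by parts gives
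$$\tfrac12|\omega'|_2^2+3(1+\lambda)\omega(1)-3\lambda_s\omega(2)+e_0=\tfrac12|\omega'-W_s'|_2^2+W_s'(3)\omega(3)-W_s'(0)\omega(0).$$
For $\omega=W_s$, the left-hand side equals $e(W_s)+e_0$, and the right-hand side vanishes. For general $\omega$, choose $s$ with $\beta(\omega(2))=\lambda_s\omega(2)$. The estimate follows from $\beta(\omega(1))\ge\lambda\omega(1)$, $|W_s'|\le3$, and $4\beta(t)-3|t|\ge|t|-8t^-$. ∎

Positive boundary values are thus penalized. Negative ones are excluded by a second device. A *ramp* is an interval $I$ of length $\rho$, one endpoint of which is called its foot and the other its top. The *excess* of $w\in H^1(I)$ is
$$\operatorname{ex}_I(w):=\tfrac12\int_I|w'|^2-\tfrac1\rho\big(\beta(w_{\rm top})-\beta(w_{\rm foot})\big)+\tfrac1{2\rho}.$$

**Lemma 3.2.** *One has $\operatorname{ex}_I(w)\ge\frac\mu{2\rho}\min\{w_{\rm foot}^-,1\}$. The excess vanishes for the affine function with $w_{\rm foot}=0$ and $w_{\rm top}=1$.*

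*Proof.* The second claim is immediate. With $t:=w_{\rm top}-w_{\rm foot}$, Jensen's inequality yields
$$\rho\operatorname{ex}_I(w)\ge\tfrac12(t-1)^2+\mu\,(w_{\rm foot}^--w_{\rm top}^-).$$
If $w_{\rm top}\ge0$, this is at least $\mu w_{\rm foot}^-$. Otherwise, it is at least $\frac12(t-1)^2+\mu t\ge\mu-\frac12\mu^2\ge\frac\mu2$. ∎

### 3.2 A stack of independent layers

Write $x=(x',t)\in Q\times(0,1)$ with $Q:=(0,1)^{d-1}$, and let $\nabla'$ be the gradient in $x'$. Fix $n\in\mathbb N$ and $0<\eta\le1/(6n)$, and set
$$\rho:=\eta^4,\qquad T_i:=i(3\eta+2\rho),\qquad t_i:=T_{i-1}+\rho.$$
For $i=1,\dots,n$, the interval $[T_{i-1},T_i]$ consists of the *core* $I_i:=[t_i,t_i+3\eta]$ and two ramps whose feet are the endpoints of $I_i$. A last ramp $I_*:=[T_n,T_n+\rho]$ has its top at $T_n$. Let $\Omega_{\rm r}$ be the part of $\Omega$ where $t$ lies in one of these $2n+1$ ramps, and let $\Omega_{\rm o}:=Q\times(T_n+\rho,1)$.

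Let $a_1,\dots,a_n$ be cosine polynomials in $x_1$ of degree at most $n$ with
$$\tfrac34\le a_i\le\tfrac54,\qquad|a_i''|\le\tfrac14. \tag{3.1}$$
For $s\in\{0,1\}^n$, define $w_s\in H^1(\Omega)$ on the cores by
$$w_s(x',t_i+\eta\tau):=a_i(x_1)W_{s_i}(\tau),\qquad\tau\in[0,3].$$
On each ramp, $w_s$ is affine in $t$ with value $0$ at the foot and $1$ at the top. On $\Omega_{\rm o}$, it vanishes.

The lower-order terms in the $i$-th core will be collected in
$$\Gamma_i(\omega):=\int_0^3g(\omega)-\frac{a_i''}{2a_i}\omega^2-\frac{\ell_i}{a_i}\beta(\omega)\,d\tau,$$
where
$$\ell_i:=\frac1Z\int_0^3a_i\big(g(W_1)-g(W_0)\big)-\frac{a_i''}2\big(W_1^2-W_0^2\big)\,d\tau .$$
This choice ensures $\Gamma_i(W_0)=\Gamma_i(W_1)$ for every $x_1$. Note that $\ell_i$ is a cosine polynomial in $x_1$ of degree at most $n$ with $|\ell_i|\le C$. Finally, define $p\in H^1(\Omega)^\star$ by
$$\langle p,z\rangle:=\int_Q\Big[\frac1\rho\sum_{\text{ramps}}(z_{\rm top}-z_{\rm foot})+\sum_{i=1}^n\Big(\frac{a_i}\eta F\big(z(x',t_i+\eta\,\cdot)\big)+\ell_i\int_{I_i}z\,dt\Big)\Big]dx',$$
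and set
$$\mathcal E(w):=R(w)-\langle p,\beta(w)\rangle+\frac{2n+1}{2\rho}+\sum_{i=1}^n\int_Qa_i^2\Big(\frac{e_0}\eta-\eta\,\Gamma_i(W_0)\Big)dx'.$$

**Proposition 3.3.** *If $\eta$ is smaller than a constant depending only on the fixed data, then $0\le\mathcal E(w_s)\le Cn\eta^4$ for all $s\in\{0,1\}^n$, and*
$$\mathcal E(w)\ge C^{-1}\min_s\|w-w_s\|^2-Cn\eta^3\qquad\text{for all }w\in H^1(\Omega).$$

*Proof.* *Step 1: decomposition.* Set $\omega_i(x',\tau):=w(x',t_i+\eta\tau)/a_i(x_1)$. Since $a_i'(0)=a_i'(1)=0$, the classical ground state substitution gives
$$\int_Q|\nabla'(a_i\omega_i)|^2dx'=\int_Qa_i^2|\nabla'\omega_i|^2+\nabla'a_i\cdot\nabla'(a_i\omega_i^2)\,dx'=\int_Qa_i^2|\nabla'\omega_i|^2-a_ia_i''\omega_i^2\,dx'.$$
For almost every $x'$, define
$$E_i:=\frac{e(\omega_i)+e_0}\eta+\eta\big(\Gamma_i(\omega_i)-\Gamma_i(W_0)\big)+a_i^{-2}\sum_I\operatorname{ex}_I(w(x',\cdot)),$$
where the sum runs over the two ramps adjacent to $I_i$. By the positive homogeneity of $\beta$ and $g$,
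$$\begin{aligned}\mathcal E(w)={}&\sum_i\int_Qa_i^2\Big(E_i+\frac\eta2|\nabla'\omega_i|_2^2\Big)dx'+\int_Q\operatorname{ex}_{I_*}(w(x',\cdot))\,dx'\\&+\int_{\Omega_{\rm r}}\tfrac12|\nabla'w|^2+g(w)\,dx+\int_{\Omega_{\rm o}}\tfrac12|\nabla w|^2+g(w)\,dx.\end{aligned} \tag{3.2}$$
For $w=w_s$, only $\int_{\Omega_{\rm r}}g(w_s)\le Cn\rho$ remains. This proves the first claim.

*Step 2: a single slice.* Fix $i$ and $x'$. Choose $m\in\{0,1\}$ for $\omega_i(x',\cdot)$ by Lemma 3.1, and set $\psi:=\omega_i(x',\cdot)-W_m$. By (3.1), the function $t\mapsto g(t)-a_i''t^2/(2a_i)$ is strongly convex with modulus $\frac23$. As $\beta$ is Lipschitz continuous,
$$\Gamma_i(\omega_i)-\Gamma_i(W_m)\ge\tfrac13|\psi|_2^2-C\|\psi\|_{L^1(0,3)}.$$
The values of $w$ at the two feet are $a_i\psi(0)$ and $a_i\psi(3)$. Lemmas 3.1 and 3.2 therefore give
$$\begin{aligned}E_i\ge{}&\frac{|\psi'|_2^2}{2\eta}+\frac\eta3|\psi|_2^2-C\eta\|\psi\|_{L^1(0,3)}\\&+\sum_{\tau\in\{0,3\}}\Big(\frac{|\psi(\tau)|}\eta-\frac{8\psi(\tau)^-}\eta+\frac\mu{5\eta^4}\min\{\psi(\tau)^-,1\}\Big).\end{aligned}$$
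Since $\|\psi\|_{L^1(0,3)}\le3|\psi(0)|+6|\psi'|_2$, Young's inequality yields, for small $\eta$,
$$C\eta\|\psi\|_{L^1(0,3)}\le\frac{|\psi(0)|}\eta+\frac{|\psi'|_2^2}{4\eta}+C\eta^3.$$
The trace inequality provides an absolute constant $\theta>0$ with
$$\frac{|\psi'|_2^2}{4\eta}+\frac\eta6|\psi|_2^2\ge\theta\eta\big(\psi(0)^2+\psi(3)^2\big).$$
Furthermore, for small $\eta$ and all $t\ge0$,
$$\frac{8t}\eta\le\theta\eta t^2+\frac\mu{5\eta^4}\min\{t,1\}.$$
This is clear for $t\le1$, and for $t>1$ it follows from $8t/\eta\le\theta\eta t^2+16/(\theta\eta^3)$. Applying it to $t=\psi(\tau)^-$ and combining the estimates gives
$$E_i(x')\ge\frac\eta6\min_{m\in\{0,1\}}|\omega_i(x',\cdot)-W_m|_2^2-C\eta^3. \tag{3.3}$$

*Step 3: one state per layer.* Let $\bar\omega_i\in L^2(0,3)$ be the mean of $\omega_i$ over $Q$, and let $s_i\in\{0,1\}$ minimize $|\bar\omega_i-W_{s_i}|_2$. For almost every $x'$, the triangle inequality shows
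$$|\omega_i-W_{s_i}|_2\le2|\omega_i-\bar\omega_i|_2+\min_m|\omega_i-W_m|_2.$$
Poincaré's inequality on $Q$ and (3.3) now imply
$$\int_{Q\times I_i}|w-w_s|^2dx\le C\int_Qa_i^2\Big(E_i+\frac\eta2|\nabla'\omega_i|_2^2\Big)dx'+C\eta^3.$$
On $\Omega_{\rm r}\cup\Omega_{\rm o}$, one has $|w-w_s|^2\le4g(w)+2\chi_{\Omega_{\rm r}}$, and $|\Omega_{\rm r}|\le3n\rho$. The excess on $I_*$ is nonnegative, so the second claim follows from (3.2). ∎

## 4 Embedding of binary quadratic programs

Let $\mathcal Q_k$ be the set of all functions
$$f(\xi)=\sum_if_i\xi_i+\sum_{i<i'}f_{ii'}\xi_i\xi_{i'},\qquad\xi\in\{0,1\}^k,$$
with coefficients in $[-1,1]$. The following standard linearization will be used. Introduce $n:=2k^2$ binary variables $s_i^m$ and $s_{ii'}^{mm'}$, where $i<i'$ and $m,m'\in\{0,1\}$, subject to
$$s_i^0+s_i^1=1,\qquad s_{ii'}^{m0}+s_{ii'}^{m1}+s_i^{1-m}=1,\qquad s_{ii'}^{0m}+s_{ii'}^{1m}+s_{i'}^{1-m}=1.$$
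After numbering the variables, this system reads $Ms=\mathbf 1$ for a $0/1$-matrix $M$ with $n$ columns and at most $n$ rows. Its binary solutions are exactly the vectors $s(\xi)$, $\xi\in\{0,1\}^k$, whose nonzero entries are $s_i^{\xi_i}$ and $s_{ii'}^{\xi_i\xi_{i'}}$. Each of them has $n_1:=k+\binom k2$ nonzero entries. For $f\in\mathcal Q_k$, assigning the costs $f_i$ to $s_i^1$ and $f_{ii'}$ to $s_{ii'}^{11}$ gives a vector $\bar f\in[-1,1]^n$ with $\bar f\cdot s(\xi)=f(\xi)$.

Apply the construction of Section 3.2 with
$$\eta:=n^{-24},\qquad a_i(x_1):=1+\frac1{40n^3}\sum_lM_{li}\cos(l\pi x_1),$$
where $l\ge1$ runs over the rows of $M$. Then (3.1) holds. Let $\zeta_i(t):=\zeta((t-t_i)/\eta)$ on $I_i$, extended by zero, so that
$$\beta(w_s)=\beta(w_{\mathbf 0})+\sum_is_ia_i\zeta_i,\qquad\int_0^1\zeta_i\,dt=Z\eta. \tag{4.1}$$
Finally, set
$$a_*:=n_1+\frac1{40n^3}\sum_l\cos(l\pi x_1),\qquad z_*:=\beta(w_{\mathbf 0})+a_*\zeta_1,\qquad z_s:=\beta(w_s)-z_*.$$
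The next lemma shows that the state equation recognizes the solutions of $Ms=\mathbf 1$.

**Lemma 4.1.** *Let $s\in\{0,1\}^n$. If $Ms=\mathbf 1$, then $\|Gz_s\|^2\le Cn^3\eta^3$. Otherwise, $\|Gz_s\|^2\ge C^{-1}n^{-10}\eta^2$.*

*Proof.* If $Ms=\mathbf 1$, then $\sum_is_ia_i=a_*$, and hence $z_s=\sum_is_ia_i(\zeta_i-\zeta_1)$. The functions $\zeta_i$ are nonnegative, have equal mass, and are supported in $[0,T_n]$. Thus, for $\varphi\in H^1(\Omega)$ and almost every $x'$,
$$\Big|\int_0^1(\zeta_i-\zeta_1)\varphi\,dt\Big|\le Z\eta\sqrt{T_n}\,\|\partial_t\varphi(x',\cdot)\|_{L^2(0,1)}.$$
Since $T_n\le5n\eta$, this gives $\|Gz_s\|\le\|z_s\|_\star\le C(n\eta)^{3/2}$.

Otherwise, $|(Ms)_l-1|\ge1$ holds for some $l\le n$, and the claim follows from
$$(1+l^2\pi^2)\langle Gz_s,\cos(l\pi x_1)\rangle=\langle z_s,\cos(l\pi x_1)\rangle=\frac{Z\eta}{80n^3}\big((Ms)_l-1\big).\qquad∎$$

**Theorem 4.2.** *Let (H) hold. There is $q\in\mathbb N$ such that, for all large $k$, there exist $\kappa\ge k^{-q}$ and controls $w^\xi\in\mathcal B$, $\xi\in\{0,1\}^k$, with the following property. For each $f\in\mathcal Q_k$, there are $\Theta_f\in\mathbb R$ and a cosine polynomial $y_f$ of degree at most $k^q$ with $\|y_f\|_{C^r}\le\frac12$ such that*

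1. *$|j(w^\xi;y_f)-\Theta_f-\kappa f(\xi)|\le\kappa/k$ for all $\xi$;*
2. *$|V(y_f)-\Theta_f-\kappa\min f|\le\kappa/k$;*
3. *$j(\cdot\,;y_f)$ has pairwise distinct local minimizers $\bar w^\xi$, $\xi\in\{0,1\}^k$, with $|j(\bar w^\xi;y_f)-\Theta_f-\kappa f(\xi)|\le\kappa/k$.*

*The number $\kappa$ is rational and computable in time polynomial in $k$. If $f$ has integer coefficients, then $\Theta_f$ and the coefficients of $y_f$ can be computed within $1/L$ in time polynomial in $k$ and $L$.*

*Proof.* *Step 1: an auxiliary functional.* Set
$$\kappa_0:=\eta^{5/2}=n^{-12}\eta^2,\qquad p_f:=\frac{\kappa_0}{Z\eta}\sum_i\bar f_i\,\chi_{Q\times I_i}.$$
Then $\|p_f\|^2\le Cn\eta^4$. Since each $a_i$ has mean one, (4.1) gives $\langle p_f,\beta(w_s)-\beta(w_{\mathbf 0})\rangle=\kappa_0\bar f\cdot s$. Define
$$\Phi(w):=\varepsilon\mathcal E(w)+\tfrac{b^2}2\|G(\beta(w)-z_*)\|^2+\langle p_f,\beta(w)-\beta(w_{\mathbf 0})\rangle.$$
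By Proposition 3.3 and Lemma 4.1,
$$|\Phi(w_{s(\xi)})-\kappa_0f(\xi)|\le Cn^3\eta^3. \tag{4.2}$$
For arbitrary $w\in H^1(\Omega)$, let $s$ minimize $\|w-w_s\|$. As $\beta$ is 1-Lipschitz,
$$\|Gz_s\|^2\le2\|G(\beta(w)-z_*)\|^2+2\|w-w_s\|^2,\qquad|\langle p_f,\beta(w)-\beta(w_s)\rangle|\le\|p_f\|\,\|w-w_s\|.$$
Proposition 3.3 and Young's inequality therefore yield
$$\Phi(w)\ge C^{-1}\big(\|w-w_s\|^2+\|Gz_s\|^2\big)+\kappa_0\bar f\cdot s-Cn\eta^3. \tag{4.3}$$
If $Ms\ne\mathbf 1$, the right-hand side is at least $\eta^2(C^{-1}n^{-10}-n^{-11}-Cn^{-23})$, which is positive for large $k$. Since $\min f\le f(0)=0$, it follows in either case that
$$\Phi(w)\ge\kappa_0\min f-Cn\eta^3. \tag{4.4}$$

*Step 2: the desired state.* With $P:=\varepsilon p+b^2G^2z_*-p_f$, one has
$$\Phi(w)=\varepsilon R(w)+\tfrac12\|y_w\|^2-\langle P,\beta(w)\rangle+\Phi(0).$$
Set
$$K:=\eta^{-22},\qquad\hat y:=b^{-1}(1-\Delta)\Pi_KP,\qquad\hat\Theta:=\tfrac12\|\hat y\|^2-\Phi(0).$$
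Since $bG\hat y=\Pi_KP$,
$$j(w;\hat y)=\hat\Theta+\Phi(w)+\langle P-\Pi_KP,\beta(w)\rangle. \tag{4.5}$$

The functional $p$ is a measure of total variation at most $Cn\eta^{-4}$, and $z_*$ and $p_f$ are bounded by $C$ in $L^1(\Omega)$. Hence all cosine coefficients of $P$ are bounded by $Cn\eta^{-4}$. They vanish unless $\nu_1\le n$ and $\nu_i=0$ for $1<i<d$. With $B:=n^{3/2}\eta^{-4}$, summation over $\nu_1$ and $\nu_d$ gives
$$\|\Pi_KP\|_\star\le CB,\qquad\|P-\Pi_KP\|_\star\le CBK^{-1/2}.$$

Let $\mathcal L$ be the set of all $w$ with $j(w;\hat y)\le\max_sj(w_s;\hat y)$. By construction, $\|w_s\|_{H^1}\le CB$. Together with $\|\beta(w)\|_{H^1}\le\|w\|_{H^1}$, this shows that each $w\in\mathcal L$ satisfies
$$\tfrac\varepsilon2\|w\|_{H^1}^2-CB\|w\|_{H^1}\le j(w;\hat y)-\tfrac12\|\hat y\|^2\le CB^2,$$
and thus $\|w\|_{H^1}\le CB$. Now (4.5) yields
$$|j(w;\hat y)-\hat\Theta-\Phi(w)|\le CB^2K^{-1/2}=Cn^3\eta^3\qquad\text{for all }w\in\mathcal L. \tag{4.6}$$

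The set $\mathcal L$ contains all $w_s$ and all global minimizers. Moreover, $Cn^3\eta^3=Cn^{-9}\kappa_0\le\kappa_0/k$ for large $k$. Hence (4.2), (4.4), and (4.6) prove assertions 1 and 2 for $w_{s(\xi)}$, $\hat y$, $\hat\Theta$, and $\kappa_0$.

*Step 3: local minimizers.* For $s\ne s'$, one has $\|w_s-w_{s'}\|\ge C^{-1}\sqrt\eta$. The weakly closed sets
$$U_\xi:=\{w\in H^1(\Omega)\mid\|w-w_{s(\xi)}\|\le\eta\}$$
are therefore pairwise disjoint for large $k$, and (4.3) holds on $U_\xi$ with $s=s(\xi)$. Let $\bar w$ minimize $j(\cdot\,;\hat y)$ over $U_\xi$. Then $\bar w\in\mathcal L$, and (4.2), (4.3), and (4.6) give
$$C^{-1}\|\bar w-w_{s(\xi)}\|^2-Cn^3\eta^3\le j(\bar w;\hat y)-\hat\Theta-\kappa_0f(\xi)\le Cn^3\eta^3.$$
Since $n^3\eta^3=o(\eta^2)$, the point $\bar w$ lies in the interior of $U_\xi$. This proves assertion 3 for the same data.

*Step 4: normalization.* Let $\Lambda:=K^{r+4}$. The coefficient bound gives $\|\hat y\|_{C^r}\le Cn^2\eta^{-4}K^{r+3}\le\Lambda/2$ for large $k$. By homogeneity,
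$$y_f:=\hat y/\Lambda,\qquad w^\xi:=w_{s(\xi)}/\Lambda\in\mathcal B,\qquad\Theta_f:=\hat\Theta/\Lambda^2,\qquad\kappa:=\kappa_0/\Lambda^2$$
have the stated properties. Both $K$ and $1/\kappa$ are fixed integer powers of $n=2k^2$, and $w^\xi$ does not depend on $f$.

The cosine coefficients of $p$, $p_f$, and $z_*$ are sums of polynomially many elementary terms, namely cosines at rational multiples of $\pi$ and integrals of piecewise affine functions with rational breakpoints against cosines. The terms of $\Phi(0)$ are elementary integrals as well, except for $\|Gz_*\|^2$. The tail of its Parseval series beyond degree $K'$ is at most $(K')^{-4}\|z_*\|^2$. This proves the claim on computability. ∎

## 5 Lower bounds

### 5.1 Local minimizers and running time

**Corollary 5.1.** *Let (H) hold. There is $\gamma>0$ such that, for each small $\delta>0$ and a suitable admissible desired state, (OC) has at least $2^{\delta^{-\gamma}}$ local minimizers whose values exceed the optimal value by more than $\delta$.*

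*Proof.* Take the largest $k$ with $k^{-q-1}\ge\delta$, and apply Theorem 4.2 to $f(\xi)=\sum_i\xi_i$. For each of the $2^k-1$ vectors $\xi\ne0$, one has $j(\bar w^\xi;y_f)-V(y_f)\ge\kappa(1-2/k)>\delta$. ∎

Being local minimizers, all these points satisfy the strong stationarity-type system of [4, Section 3], as well as any other necessary condition for local optimality.

Computing the independence number of a graph on $k$ vertices is NP-hard. Under the exponential time hypothesis (ETH), it cannot be done in time $2^{o(k)}$, see [8].

**Theorem 5.2.** *Let (H) hold. Then (VAL) is NP-hard. Under ETH, there is $\gamma>0$ such that (VAL) cannot be solved in time $2^{L^\gamma}$ times a polynomial in the input length. Both statements remain true if $V$ is replaced by the penalized value $V_\sigma$ with $\sigma=L^{2d+5}$.*

*Proof.* Given a graph on $k$ vertices, set
$$f(\xi):=-\sum_i\xi_i+\sum_{\{i,i'\}\text{ edge}}\xi_i\xi_{i'}.$$
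Deselecting a vertex with a selected neighbor does not increase $f$. Hence $-\min f$ is the independence number.

Let $L:=k^{q+1}$, so that $1/L\le\kappa/k$. In polynomial time, one can compute $\Theta_f$ within $1/L$ and an admissible $y_{\rm d}$ of degree at most $k^q$ with rational coefficients and $\|y_{\rm d}-y_f\|_{C^r}\le1/L$. Then $|V(y_{\rm d})-V(y_f)|\le1/L$. For large $k$, Lemma A.1 also gives $|V_\sigma(y_{\rm d})-V(y_{\rm d})|\le1/L$.

By Theorem 4.2, an approximation of $V(y_{\rm d})$ or $V_\sigma(y_{\rm d})$ within $1/L$ thus determines the integer $\min f$ within $5/k$, and hence exactly. The claims follow with any $\gamma<1/(q+1)$. ∎

**Remark 5.3.** The bound for (VAL) has the correct form up to the value of $\gamma$. Indeed, (1.1) gives $j(\Pi_Kw;y_{\rm d})\le j(w;y_{\rm d})+C/K$ on $\mathcal B$. Searching a grid of cosine polynomials of degree $O(L)$ therefore solves (VAL) in time $2^{O(L^d\log L)}$ times a polynomial in the input length.

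### 5.2 Semidefinite formulations

The *psd rank* $\operatorname{rk}_{\rm psd}(H)$ of a nonnegative matrix $H$ is the least order of positive semidefinite matrices $U_S,X_\xi$ with $H(S,\xi)=\operatorname{tr}(U_SX_\xi)$. Let $m\ge3$ be odd and $k\ge2m$. Below, $S$ ranges over the $m$-element subsets of $\{1,\dots,k\}$, $\xi$ ranges over $\{0,1\}^k$, and $\mathbb E$ denotes uniform averaging. Define
$$\Psi(z):=m^{-2}\Big(\big(\textstyle\sum_iz_i-\frac m2\big)^2-\frac14\Big),\qquad z\in\{0,1\}^m.$$
The following statement is [11, Theorem 3.1], applied to the pseudo-density of [11, Theorem 5.3]. The latter goes back to Grigoriev [7].

**Theorem 5.4** (Lee, Raghavendra, and Steurer). *There is $D\colon\{0,1\}^m\to\mathbb R$ with $|D|\le m^{3/2}$ and $\mathbb E[D\Psi]=-1/(4m^2)$ which has the following property. If $\vartheta\in(0,1]$ and a matrix $H$ with entries in $[0,1]$ satisfies $\mathbb E[D(\xi_S)H(S,\xi)]<-\vartheta$, then*
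$$\operatorname{rk}_{\rm psd}(H)^2\ge\mathbb E[H]\,\Big(\frac\vartheta{m^{3/2}}\Big)^3\Big(\frac{\vartheta k}{C_0m^{9/2}\log k}\Big)^{m/2},$$
*where $C_0$ is an absolute constant.*

This result is applicable because the controls $w^\xi$ in Theorem 4.2 do not depend on $f$.

**Theorem 5.5.** *Let (H) hold. There is $\gamma>0$ such that, for all small $\delta>0$, every semidefinite formulation of accuracy $\delta$ has size at least $2^{\delta^{-\gamma}}$.*

*Proof.* Let a formulation of size $N$ be given. Choose the largest odd $m$ for which $k:=m^{10}$ satisfies $k^{-q-1}\ge\delta$. Then $\delta\le\kappa/k$. The functions $f_S(\xi):=\Psi(\xi_S)-\Psi(0)$ belong to $\mathcal Q_k$. Since $\min\Psi=0$, they satisfy $f_S(\xi)-\min f_S=\Psi(\xi_S)$.

Let $y_S$ be the desired states associated with $f_S$ by Theorem 4.2, and choose $X_\xi\in\mathcal S$ for $w^\xi$ by (F1). Define $H$ by
$$\kappa H(S,\xi):=\big[J(X_\xi;y_S)-V(y_S)+\delta\big]+\big[j(w^\xi;0)+\delta-A(X_\xi)\big].$$
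Both brackets are nonnegative, and the usual factorization argument applies, cf. [6]. By (F2), the affine function $J(\cdot\,;y_S)-V(y_S)+\delta$ is nonnegative on $\mathcal S$. Slater's condition holds in the smallest face of the semidefinite cone containing $\mathcal S$. By conic duality, this function equals $\operatorname{tr}(U_S\,\cdot)+u_S$ on $\mathcal S$, for some $U_S\succeq0$ and $u_S\ge0$. The second bracket depends only on $\xi$. Consequently, $\operatorname{rk}_{\rm psd}(H)\le N+2$.

On the other hand,
$$\kappa H(S,\xi)=j(w^\xi;y_S)-V(y_S)+2\delta+\langle y_S,y_{w^\xi}-Y(X_\xi)\rangle.$$
Theorem 4.2 and (F1) give $|H(S,\xi)-\Psi(\xi_S)|\le5/k$. Note that $0\le\Psi\le\frac14$ and $\mathbb E[\Psi]=(m-1)/(4m^2)$. For large $m$, the entries of $H$ therefore lie in $[0,1]$, and
$$\mathbb E[H]\ge\frac1{8m},\qquad\mathbb E[D(\xi_S)H(S,\xi)]\le-\frac1{4m^2}+\frac{5m^{3/2}}{k}<-\frac1{8m^2}.$$
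Theorem 5.4 with $\vartheta=1/(8m^2)$ yields
$$(N+2)^2\ge m^{-C}\Big(\frac{m^{7/2}}{C\log m}\Big)^{m/2},$$
so $N\ge2^m$ for large $m$. By the choice of $m$, the claim holds for any $\gamma<1/(10q+10)$. ∎

Proposition 2.4 and Theorems 5.2 and 5.5 together give the following classification.

**Corollary 5.6.** *Let $\alpha_1=\alpha_2$. Then (OC) has semidefinite formulations of accuracy $\delta$ and size polynomial in $1/\delta$ if and only if $d=1$, $bc\ge0$, or $b+c=0$. If P $\ne$ NP, the same condition characterizes the solvability of (VAL) in polynomial time.*

## 6 Conclusions

In two or more dimensions, two opposing actuators of different strengths make the $H^1$-regularized problem as hard as binary quadratic programming, although its $L^2$-counterpart is convex. Unless P = NP, the global minimizers required by the convergence theory of [4] cannot be approximated in value in time polynomial in $1/\delta$ and $\sigma$. No other method for (OC) achieves a polynomial global guarantee either.

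These are worst-case statements. The exponent $\gamma$ obtained here is very small, and its best value remains open. The classification concerns constant coefficients and equal $L^2$-weights. In particular, it does not cover the numerical examples of [4], whose controls act on subdomains and depend on one variable only. No lower bound is claimed for the computation of stationary points.

## A A bound for the penalization error

The proof of Theorem 5.2 requires an algebraic rate which is uniform in the desired state. The exponent is not optimized.

**Lemma A.1.** *For $\|y_{\rm d}\|\le1$ and $\sigma\ge1$, one has $0\le V(y_{\rm d})-V_\sigma(y_{\rm d})\le C\sigma^{-1/(2d+4)}$.*

*Proof.* The first inequality is clear. Let $(u,v)$ solve the penalized problem, and set $\tau:=\sigma^{-1/4}$, $w:=u-v$, and $t:=\min\{u,v\}$. Then $(u,v)=(w^++t,w^-+t)$. Comparison with $(0,0)$ shows that $u$ and $v$ are bounded by $C$ in $H^1(\Omega)$ and that $\|\phi(u,v)\|\le\tau^2$. The pointwise inequality $(2-\sqrt2)|t|\le|\phi(u,v)|$ from [13] gives $\|t\|\le2\tau^2$. Hence $E:=\{t>\tau\}$ has measure at most $4\tau^2$.

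The function $\tilde w:=(u-\tau)^+-(v-\tau)^+$ satisfies $\|\tilde w\|_{H^1}\le C$ and $\|\tilde w-w\|\le C\tau$. Almost everywhere outside $E$, one has $|\nabla\tilde w|^2\le|\nabla u|^2+|\nabla v|^2$. Set $z:=\Pi_K\tilde w$. Then $\|\nabla z\|^2=\int_\Omega\nabla z\cdot\nabla\tilde w$, and $\|\nabla z\|_{L^\infty}\le CK^{d/2}\|\nabla z\|$ by the Cauchy–Schwarz inequality. Splitting the integral over $\Omega\setminus E$ and $E$ gives
$$\|\nabla z\|\le\big(\|\nabla u\|^2+\|\nabla v\|^2\big)^{1/2}+CK^{d/2}\tau.$$
By (1.1), the feasible pair $(z^+,z^-)$ is within $C(\tau+K^{-1})$ of $(u,v)$ in $L^2(\Omega)^2$. The choice $K:=\lceil\tau^{-2/(d+2)}\rceil$ yields
$$V(y_{\rm d})\le j(z;y_{\rm d})\le V_\sigma(y_{\rm d})+C\tau^{2/(d+2)}.\qquad∎$$
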